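# Filtering Bounded Signals on Sparse Graph Sequences: Gevrey Order 3/2 Is the Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized graphons are limits of sparse graph sequences in the stretched cut distance. Along such a sequence, every continuous spectral filter is known to converge on square-integrable signals. However, the limit has an unbounded domain, so bounded node features, and even the constant signal, need not be square-integrable. We determine exactly which filters converge on such signals. For every $p\in[1,\infty]$ other than $2$, and for every limit graphon, a continuous filter $h$ converges on $L^p$ signals if and only if there is a $C$ such that $|h^{(k)}(\lambda)|\le C^k(k!)^{3/2}$ for all $k\ge1$ and $|\lambda|<1/(C\sqrt k)$. When the condition fails, the response to the constant signal can diverge on the whole domain. We also study bounded-input bounded-output stability over all graphs, and show that it costs about $\lambda^{-2}$ derivatives at frequency $\lambda$.

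## I. Introduction

A spectral filter is a function $h$ applied to a graph shift operator. Since $h$ refers to no particular graph, it can be designed on a small graph and reused on a large one. For dense graphs, this practice is justified by the theory of graphons [1]. Filter outputs converge along convergent graph sequences if $h$ is Lipschitz [2], or merely continuous [3].

Sparse sequences require other limit objects. Borgs, Chayes, Cohn and Holden [4] introduced graphons on $\mathbb R_+^2$ together with the stretched cut distance. Ji, Jian and Tay [5], [6] built a signal processing theory on them, in which the shift operator of $G=(V,E)$ is $A_G/\sqrt{2|E|}$. They show that every continuous filter converges on $L^2(\mathbb R_+)$. Explicit transfer bounds for convolutional networks based on stretching have since been obtained in [7].

On $[0,1]$, bounded signals are square-integrable. The bounded signals of [5, Section V] are likewise treated as elements of $L^2(\mathbb R_+)$, but here this is a real restriction. It limits the energy of a graph signal to $O(\sqrt{|E|})$, which is $o(|V|)$ for a sparse sequence. Features of size one on all nodes are excluded, and so is the bias of a neural network layer. We therefore ask: *which filters still converge when the signals are only bounded?* The next example shows that some do not.

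**Example 1.** Start with the complete bipartite graph $K_{2n^5,2n^5}$ and split one side into two equal halves. Join each half completely to its own set of $n^2$ hubs, and give each hub $n^7$ private leaves. The resulting graph $G_n$ has $|E_n|=4n^{10}+O(n^9)$, so the added edges do not affect the stretched limit.

Consider signals equal to $(a,b,c)$ on the first half, its hubs and their leaves, equal to $-(a,b,c)$ on their counterparts, and zero elsewhere. On these signals, $A=A_{G_n}$ acts by
$$(a,b,c)\mapsto(n^2b,\ n^5a+n^7c,\ b).$$
The eigenvalues are $0$ and $\pm\sqrt{2n^7}$, so $|A|=A^2/\sqrt{2n^7}$ on this subspace. For the Lipschitz filter $h(\lambda)=|\lambda|$ and the input $(0,0,1)$, the output on the entire split side has magnitude
$$\frac{n^9}{\sqrt{2n^7}\sqrt{2|E_n|}}\sim\frac{\sqrt n}{4}\to\infty .$$

We show that the dividing line lies strictly between smoothness and analyticity, and that it concerns only the behavior of $h$ near frequency zero. Our contributions are the following.

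- We prove an $L^\infty$ resolvent bound that holds for all generalized graphons.
- For each $p\neq2$, we characterize the filters that converge on $L^p$ signals. The class depends neither on $p$ nor on the limit.
- We show that the same class is exactly the one for which the sampling scheme of [5] works on bounded signals.
- Among filters analytic at zero, we characterize those that are stable in the maximum norm uniformly over all graphs.

To our knowledge, no necessary condition of this kind was known for generalized graphons. That $p\neq2$ can force strong regularity on a spectral multiplier is familiar from harmonic analysis, where even holomorphy may be forced [8]. We borrow three tools. Almost analytic extensions turn resolvent bounds into a functional calculus; the method is due to Dyn'kin [9], and its Gevrey form is treated in [10]. The conversion of best polynomial approximation into tridiagonal matrices was used by Montanaro and Shao [11] for query lower bounds. Section VI uses an inverse eigenvalue theorem of Holtz [12].

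Section II fixes the setting and Section III gives the resolvent bound. Section IV contains the characterization. Sampling is treated in Section V and uniform stability in Section VI, and we conclude in Section VII. Proofs are collected in the Appendix.

*Notations.* Lebesgue measure is $\mu$, and $L^p=L^p(\mathbb R_+)$. A *filter* is a continuous function $h:\mathbb R\to\mathbb R$. Graphs are finite and simple, with ordered nodes and at least one edge. A graph sequence is *sparse* if $|E_n|/|V_n|^2\to0$.

## II. Generalized graphons and their signal space

**Definition 1** ([4], [5]). A *generalized graphon* is a symmetric measurable $W:\mathbb R_+^2\to[0,1]$ with $0<\|W\|_1<\infty$. Its *stretch* is
$$W^{\mathfrak s}(x,y)=W(\|W\|_1^{1/2}x,\|W\|_1^{1/2}y),$$
and a signal $f$ on $W$ is stretched to $f^{\mathfrak s}(x)=f(\|W\|_1^{1/2}x)$. We set
$$T_Wf(x)=\int W(x,y)f(y)\,dy,\qquad D_W(x)=\int W(x,y)\,dy .$$
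The *cut norm* of an integrable kernel $F$ is $\|F\|_\square=\sup_{S,S'}|\int_{S\times S'}F|$.

Let $\mathcal W$ be the set of generalized graphons with $\|W\|_1\le1$. It contains all stretched graphons.

For a graph $G$, assign to the nodes consecutive intervals of length $1/\sqrt{2|E|}$, starting at $0$. The adjacency matrix then becomes the stretched canonical graphon $W_G^{\mathfrak s}$, whose operator we denote by $T_G$. We identify a graph signal with its step function on these intervals, extended by zero. On graph signals, $h(T_G)$ acts as $h(A_G/\sqrt{2|E|})$. Since signals depend on the node order, we use labeled convergence: $G_n\to W$ means $\|W_{G_n}^{\mathfrak s}-W^{\mathfrak s}\|_\square\to0$.

The $L^2$ theory [5, Theorems 1 and 4] gives, for $W_n,W\in\mathcal W$ and every filter $h$,
$$\|W_n-W\|_\square\to0\quad\Longrightarrow\quad\|h(T_{W_n})-h(T_W)\|_{L^2\to L^2}\to0. \tag{1}$$
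Indeed, $T_{W_n}-T_W$ has norm at most $1$ from $L^1$ to $L^\infty$, and norm $O(\|W_n-W\|_\square)$ from $L^\infty$ to $L^1$. The Riesz–Thorin and Weierstrass theorems then yield (1).

To cover all exponents at once, we use the space $X=L^1+L^\infty$ with its usual norm
$$\|f\|_X=\inf_{K\ge0}\big(K+\|(|f|-K)_+\|_1\big).$$
It satisfies $\|f\|_X\le\|f\|_p$ for all $p$, and
$$|\langle f,g\rangle|\le\|f\|_X\max(\|g\|_1,\|g\|_\infty). \tag{2}$$
For $W\in\mathcal W$, the operator $T_W$ is a contraction from $L^1$ to $L^\infty$ and from $L^\infty$ to $L^1$. Hence it is a contraction of $X$.

**Definition 2.** Signals $f_n\in X$ converge *tamely* to $f\in X$ if $f_n\to f$ in $L^1([0,L])$ for every $L$, and
$$\lim_{K\to\infty}\sup_n\|(|f_n|-K)_+\|_1=0 .$$
They *blow up* if $\mu\{x\le L:|f_n(x)|\le M\}\to0$ for all $L$ and $M$.

Convergence in $X$, and hence in any $L^p$, is tame. So is local $L^1$ convergence of uniformly bounded signals. For example, the all-ones signals of a sparse graph sequence converge tamely to the constant $1$.

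## III. Resolvent bounds

For $0<a\le b$, we measure the mass of $W$ at extreme degrees by
$$\tau_W(a,b)=\int\big(\min(D_W,a)+(D_W-b)_+\big)\,d\mu .$$
This is at most $\|W\|_1$, and it tends to $0$ as $a\to0$ and $b\to\infty$.

**Theorem 1.** *Let $W\in\mathcal W$ and $\zeta\in\mathbb C\setminus\mathbb R_+$. Put $r=|\zeta|$ and $\eta=\operatorname{dist}(\zeta,\mathbb R_+)$. For all $0<a\le b$ and $f\in L^2\cap L^\infty$,*
$$\|(\zeta-T_W^2)^{-1}f\|_\infty\le\frac{b}{ar}\Big(\frac{2r}{\eta}\Big)^{4+16\tau_W(a,b)/r}\|f\|_\infty .$$

On $L^2$, the corresponding bound is $1/\eta$. On $L^\infty$, the power of $1/\eta$ grows as $\zeta$ approaches zero. Away from zero, the following bound on eigenfunctions is enough.

**Lemma 1.** *Let $W\in\mathcal W$ and $T_W\varphi=\lambda\varphi$, where $\|\varphi\|_2=1$, $\lambda\ne0$ and $\lambda^2\ge4\tau_W(a,b)$. Then*
$$\|\varphi\|_\infty\le2\sqrt{2b}/\lambda^2,\qquad\|\varphi\|_1\le2\sqrt{2b}/|\lambda|^3 .$$

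## IV. Filter convergence

**Definition 3.** A filter $h$ belongs to the class $\mathcal G$ if there is a $C\ge1$ such that, for every $k\ge1$, $h$ is $k$ times continuously differentiable on $|\lambda|<1/(C\sqrt k)$ and satisfies there
$$|h^{(k)}(\lambda)|\le C^k(k!)^{3/2}. \tag{3}$$

This is the Gevrey condition of order $3/2$, imposed on intervals that shrink with $k$. It is unaffected by dilating $\lambda$ or adding a constant to $h$.

**Theorem 2.** *Let $h\in\mathcal G$. The operators $h(T_W)$, $W\in\mathcal W$, extend from $L^2$ to bounded operators on $X$ with the following property. If $\|W_n-W\|_\square\to0$ in $\mathcal W$ and $f_n\to f$ tamely, then*
$$h(T_{W_n})f_n\to h(T_W)f\quad\text{tamely.}$$
*If $h(0)=0$, the outputs converge in the norm of $X$.*

Outside $\mathcal G$, convergence fails at every limit.

**Theorem 3.** *Let $h\notin\mathcal G$, and let $W$ be any generalized graphon.*

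(a) *For each $p\in[1,\infty]\setminus\{2\}$, there are a sparse sequence $G_n\to W$ and signals $f_n$ on $G_n$ such that $\|f_n\|_p\to0$ and $h(T_{G_n})f_n$ blows up.*

(b) *There is a sparse sequence $G_n\to W$ along which the response of $h$ to the all-ones signal blows up.*

Call $h$ *$p$-transferable at $W$* if $h(T_{G_n})f_n$ converges locally in $L^1$ whenever $G_n\to W$ and the graph signals $f_n$ converge in $L^p$. Combining (1) with Theorems 2 and 3 gives our main result.

**Corollary 1.** *Let $W$ be any generalized graphon. Every filter is $2$-transferable at $W$. For $p\in[1,\infty]\setminus\{2\}$, a filter is $p$-transferable at $W$ if and only if it belongs to $\mathcal G$.*

Informally, the exponent arises as follows. A fraction $\epsilon$ of the edges suffices to build a path of $k$ node classes with frequencies of order $\sqrt{\epsilon/k}$. If the class sizes are very unequal, the response along the path is a $k$-th divided difference of $h$ multiplied by $(\epsilon/k)^{k/2}$. It stays bounded only if $|h^{(k)}|/k!$ is at most about $C^kk^{k/2}$.

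**Example 2.** The class $\mathcal G$ contains every filter that is analytic near $0$. This includes continuous band-pass filters vanishing near $0$, however rough they are elsewhere.

For $a>0$, the smooth filter $h(\lambda)=\exp(-|\lambda|^{-a})$ belongs to $\mathcal G$ exactly when $a\ge2$. Cauchy's estimate on discs of radius $c|\lambda|$ gives $|h^{(k)}|\le C^k(k!)^{1+1/a}$, which proves sufficiency. Conversely, if (3) holds, then Taylor's theorem with $k=\lfloor(2C\lambda)^{-2}\rfloor$ gives $|h(\lambda)|\le2^{-k}$ for small $\lambda$. This forces $a\ge2$.

Consider now a graph neural network with finitely many layers of the form
$$(f^j)_j\mapsto\Big(\sigma\Big(b_i+\sum_jh_{ij}(T_W)f^j\Big)\Big)_i .$$
The biases $b_i$ are arbitrary constants. The activation $\sigma$ is Lipschitz and need not vanish at $0$.

**Corollary 2.** *Suppose that all $h_{ij}\in\mathcal G$. If $\|W_n-W\|_\square\to0$ in $\mathcal W$ and the inputs converge tamely, then the network outputs on $W_n$ converge tamely to the output on $W$.*

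By Theorem 3(b), a single bias followed by a filter outside $\mathcal G$ can destroy convergence.

## V. Sampling and convergence of bounded signals

We recall the sampling scheme of [5]. Fix windows $t_m\uparrow\infty$. Draw $n$ independent uniform points from $[0,t_m]$ and sort them as $x_1\le\dots\le x_n$. Form $G_{m,n}$ by joining distinct $i,j$ independently with probability $W(x_i,x_j)$. Let $f_{m,n}$ be the graph signal with values $f(x_i)$. We consider only $m$ large enough that $W$ has positive mass on $[0,t_m]^2$.

**Theorem 4.** *Fix a filter $h$ and windows $(t_m)$. Suppose that $W$ and $f$ are almost everywhere continuous and that $f$ is bounded. With probability one, the limits*
$$y_m=\lim_{n\to\infty}h(T_{G_{m,n}})f_{m,n}$$
*exist in $L^2$. Moreover:*

(a) *If $h\in\mathcal G$, then $y_m\to h(T_{W^{\mathfrak s}})f^{\mathfrak s}$ tamely.*

(b) *If $h\notin\mathcal G$, there is such a $W$ for which, with $f\equiv1$, a subsequence of $(y_m)$ blows up.*

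The obstruction therefore also occurs for random graphs drawn from one fixed model.

## VI. Stability on large networks

A given network may come without any limit model. It is then natural to ask for a bound that is valid on all graphs. Define
$$N(h)=\sup_G\big\|h\big(A_G/\sqrt{2|E|}\big)\big\|_{\ell^\infty\to\ell^\infty},$$
and call $h$ *uniformly stable* if $N(h)<\infty$.

Only even filters need to be considered. Take a star with $d$ leaves together with a disjoint matching, and let $\theta=\sqrt{d/(2|E|)}$. The response at the center to the indicator of the leaves is $\sqrt d\,(h(\theta)-h(-\theta))/2$. Hence a uniformly stable filter is even on $[-1/\sqrt2,1/\sqrt2]$. No frequency lies below $-1/\sqrt2$, since the squared frequencies sum to $1$ and the largest frequency dominates in modulus.

We thus write $h(\lambda)=g(\lambda^2)$, and denote divided differences by $g[t_0,\dots,t_k]$.

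**Theorem 5.** (a) *For all distinct positive $t_0,\dots,t_k$ with sum at most $1$,*
$$t_0\cdots t_k\,\big|g[t_0,\dots,t_k]\big|\le N(h).$$

(b) *Suppose that $g$ is analytic at $0$. Then $h$ is uniformly stable if and only if, for each $\delta>0$, the divided differences of $g$ at distinct nodes in $[\delta,1]$ with sum at most $1$ are bounded.*

In the next statement, derivatives are taken in the sense of distributions.

**Corollary 3.** *A uniformly stable filter has a bounded $k$-th derivative near every $\lambda>0$ with $(k+1)\lambda^2<1$. Conversely, let $h$ be even and analytic at $0$. If, for each $k$, it has a bounded $k$-th derivative near every $\lambda>0$ with $(k+1)\lambda^2\le1$, then it is uniformly stable.*

**Example 3.** Let $h$ be an even, piecewise linear filter that vanishes near $0$. It always belongs to $\mathcal G$. It is uniformly stable exactly when all its positive corners exceed $1/\sqrt3$. A corner at $1/\sqrt3$ itself is excluded by Theorem 5(a) with the nodes $1/3$ and $1/3\pm s$, as $s\to0$.

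## VII. Conclusion

On generalized graphons, $L^2$ is the only Lebesgue space on which continuity of a filter guarantees convergence. For every other exponent, and for the constant signal, the exact requirement is a Gevrey condition of order $3/2$ at frequency zero. Two questions remain open here: the rates of convergence in Theorem 2, and an exact description of the uniformly stable filters that are not analytic at zero.

## Appendix: Proofs of theoretical results

We write $T=T_W$ and $D=D_W$. The positive semidefinite operator $B=T^2$ has a kernel that satisfies
$$0\le B(x,y)=\int W(x,z)W(z,y)\,dz\le\min(D(x),D(y)). \tag{4}$$

**Proof of Theorem 1.** Let $\nu(s)=\mu\{D>s\}$, so that $\tau_W(a,b)=\int_0^a\nu+\int_b^\infty\nu$. Assume $\|f\|_\infty\le1$, and put
$$u=(\zeta-B)^{-1}f,\qquad\Phi(s)=1+\int\min(D,s)|u|\,d\mu .$$
The function $\Phi$ is finite, because $u\in L^2$ and $\|\min(D,s)\|_2^2\le s$. It is nondecreasing and concave, with $\Phi(0)=1$. Hence $\Phi(s)/s$ is nonincreasing, and
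$$\min(d,s)\,\Phi(d)\le d\,\Phi(s)\qquad(d,s\ge0). \tag{5}$$
From $\zeta u=f+Bu$ and (4), we obtain
$$r|u(x)|\le\Phi(D(x)). \tag{6}$$

For $s>0$, let $P$ be multiplication by $1_{\{D>s\}}$. Then
$$(\zeta-PBP)Pu=Pf+PB(1-P)u .$$
By (4), the right side is bounded by $\Phi(s)$, and it is supported on a set of measure $\nu(s)$. Since $PBP$ is positive semidefinite,
$$\|u1_{\{D>s\}}\|_2\le\sqrt{\nu(s)}\,\Phi(s)/\eta . \tag{7}$$

We claim that for $0\le s<t<\infty$,
$$\int_s^t\nu\le r/8\quad\Longrightarrow\quad\Phi(t)\le(2r/\eta)^2\,\Phi(s). \tag{8}$$
Put $\sigma=(\eta/r)^2t\le t$. As $\Phi(t)\le(r/\eta)^2\Phi(\sigma)$, it suffices to show $\Phi(\sigma)\le4\Phi(s)$. This is clear if $\sigma\le2s$, so assume $\sigma>2s$. We have
$$\int_{D>2s}\min(D,t)\le2\int(\min(D,t)-s)_+=2\int_s^t\nu\le r/4 .$$
Therefore each of $\int_{2s<D\le t}D$, $\sigma\nu(\sigma)$ and $t\nu(t)$ is at most $r/4$. Now split
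$$\Phi(\sigma)\le\Phi(2s)+\int_{2s<D\le t}\min(D,\sigma)|u|+\sigma\int_{D>t}|u| .$$
By (5) and (6), the middle term is at most $\Phi(\sigma)/4$. By the Cauchy–Schwarz inequality and (7) at level $\sigma$, the last term is at most
$$\frac{\sigma\sqrt{\nu(t)\nu(\sigma)}}{\eta}\,\Phi(\sigma)=\frac{\sqrt{t\nu(t)\cdot\sigma\nu(\sigma)}}{r}\,\Phi(\sigma)\le\frac{\Phi(\sigma)}4 .$$
Thus $\Phi(\sigma)\le2\Phi(2s)\le4\Phi(s)$, which proves (8).

For any $t>b$, the intervals $[0,a]$ and $[b,t]$ can be cut into a total of at most $2+8\tau_W(a,b)/r$ intervals to which (8) applies. Also, $\Phi(b)\le(b/a)\Phi(a)$. Hence
$$\Phi(t)\le(b/a)(2r/\eta)^{4+16\tau_W(a,b)/r},$$
and (6) completes the proof. ∎

**Proof of Lemma 1.** Put $F(s)=\int\min(D,s)|\varphi|$. As above, $F$ is finite and satisfies (5), and $\lambda^2|\varphi|\le F(D)$. Moreover,
$$\int_{D>2b}D\le2\int(D-b)_+\le\lambda^2/2 .$$
For $s\ge2b$, it follows that
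$$F(s)\le F(2b)+\lambda^{-2}F(s)\int_{D>2b}D\le\sqrt{2b}+F(s)/2 .$$
This gives the bound on $\|\varphi\|_\infty$. Finally, $|\lambda|\|\varphi\|_1=\|T\varphi\|_1\le\|\varphi\|_\infty$. ∎

For a bounded operator $S$ on $L^2$, let $\|S\|_X$ be the supremum of $\|Sf\|_X/\|f\|_X$ over nonzero $f\in L^2$. Theorem 2 rests on the following uniform bound.

**Lemma 2.** *For each $h\in\mathcal G$ there is an $\epsilon>0$ such that, for all $0<a\le b$,*
$$\sup\{\|h(T_W)\|_X:\ W\in\mathcal W,\ \tau_W(a,b)\le\epsilon\}<\infty .$$

*Proof.* Take $C$ from (3), and set $\delta=1/(8C)$ and $\epsilon=\delta^2/144$. Implied constants below depend only on $h$, $a$ and $b$.

*Step 1: the resolvent on $X$.* By duality, the bound of Theorem 1 also holds in the $L^1$ norm on $L^1\cap L^2$. Splitting $f\in L^2$ into its truncation at a height $K$ and the remainder shows that it holds in the norm of $X$.

Let $z=x+iy$ with $y\neq0$. For real $t$ we have $|z-t||z+t|\ge|z||y|$, so $\operatorname{dist}(z^2,\mathbb R_+)\ge|z||y|$. Since $(z-T)^{-1}=(z+T)(z^2-B)^{-1}$, for $|z|\le1$ we get
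$$\|(z-T)^{-1}\|_X\lesssim|z|^{-2}(2|z|/|y|)^{4+16\epsilon/|z|^2}.$$
If $k\ge8$, then $4+4(k+1)/9\le k$. Therefore
$$\|(z-T)^{-1}\|_X\lesssim k\Big(\frac{2|z|}{|y|}\Big)^k\quad\text{for }k\ge8,\quad\frac{\delta}{2\sqrt{k+1}}\le|z|\le1 . \tag{9}$$

*Step 2: frequencies away from zero.* Fix a smooth $\chi:\mathbb C\to[0,1]$ that equals $1$ on $|z|\le1/2$ and vanishes on $|z|\ge1$. Let $h_0(x)=\chi(x/(2\delta))h(x)$. It is supported in $[-2\delta,2\delta]$, and it is of class $C^9$ because $2\delta<1/(3C)$.

The function $h-h_0$ vanishes on $[-\delta,\delta]$. Since $\|W\|_2\le1$, at most $\delta^{-2}$ eigenvalues of $T$, counted with multiplicity, lie outside this interval. Lemma 1 applies to each of them. By (2), $\|(h-h_0)(T)\|_X\lesssim1$.

*Step 3: frequencies near zero.* Put $\rho_k=8\delta$ for $0\le k\le8$, and $\rho_k=\delta/\sqrt k$ for $k\ge9$. Let $\chi_k(z)=\chi(z/\rho_k)$, and define
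$$\tilde h(z)=\sum_{k\ge0}\chi_k(z)\,h_0^{(k)}(x)\frac{(iy)^k}{k!}.$$
For $k\ge9$ and $|x|\le\rho_k$, we have $h_0=h$ near $x$, and (3) holds at $x$ for the orders $k$ and $k+1$. In particular, the $k$-th term is at most $(C\delta)^k=8^{-k}$ in modulus. The sum is locally finite off the origin. Thus $\tilde h$ is bounded, supported in $|z|\le1$, of class $C^1$ off the origin, and equal to $h_0$ on $\mathbb R$.

With $\bar\partial=(\partial_x+i\partial_y)/2$, regrouping terms gives $\bar\partial\tilde h=\sum_k\Theta_k$, where
$$\Theta_k=\frac{(iy)^k}{k!}\Big(\tfrac12(\chi_k-\chi_{k+1})\,h_0^{(k+1)}(x)+h_0^{(k)}(x)\,\bar\partial\chi_k\Big).$$
For $k\le7$, the term $\Theta_k$ vanishes unless $|z|\ge4\delta$ and $|x|\le2\delta$, which forces $|y|\ge2\delta$. Consequently $\Theta_0+\dots+\Theta_8$ is $O(|y|^8)$, and it is supported in $\delta/6\le|z|\le1$. For $k\ge9$, the term $\Theta_k$ is supported in $\rho_{k+1}/2\le|z|\le\rho_k$, and
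$$|\Theta_k|\lesssim k^2C^k\sqrt{k!}\,|y|^k\le k^2\,8^{-k}(|y|/|z|)^k .$$
Combining these bounds with (9) yields
$$|\bar\partial\tilde h(z)|\,\|(z-T)^{-1}\|_X\lesssim1+\sum_{k\ge9}k^34^{-k}\lesssim1 . \tag{10}$$
The same bounds on $\Theta_k$ give $|\bar\partial\tilde h|\lesssim|y|$.

For real $\lambda\ne0$, the Cauchy–Pompeiu formula, with a shrinking disc about $0$ removed, gives
$$h_0(\lambda)=-\frac1\pi\int\bar\partial\tilde h(z)\,(z-\lambda)^{-1}\,dx\,dy .$$
By continuity, this also holds at $\lambda=0$. We may substitute $T$ for $\lambda$, since the resulting integral converges in the operator norm of $L^2$. Now (10) gives $\|h_0(T)\|_X\lesssim1$. ∎

**Proof of Theorem 2.** Write $h(\lambda)=h(0)+\lambda h_1(\lambda)$. Near zero, $h_1(\lambda)=\int_0^1h'(s\lambda)\,ds$, so $h_1\in\mathcal G$.

Let $X_0$ be the closure of $L^2$ in $X$. It contains $L^1$ and is invariant under $T$. Since $TL^\infty\subset L^1$, we have $TX\subset X_0$. By Lemma 2, $h_1(T)$ extends continuously to $X_0$. We define
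$$h(T)f=h(0)f+h_1(T)Tf,\qquad f\in X .$$
This is bounded on $X$ and agrees with the usual operator on $L^2$.

Let $T_n=T_{W_n}$. We have $\|D_{W_n}-D\|_1\le2\|W_n-W\|_\square\to0$, and $\tau_W(a,b)$ is $1$-Lipschitz as a function of $D_W\in L^1$. Hence, for any $\epsilon>0$, a single pair $(a,b)$ satisfies $\tau_{W_n}(a,b)\le\epsilon$ for all $n$. By Lemma 2, the operators $h_1(T_n)$ are uniformly bounded on $X_0$. By (1) and density, they converge strongly to $h_1(T)$ on $X_0$.

It remains to show that $T_nf_n\to Tf$ in $X$. Truncating the signals at height $K$ changes the outputs by an amount that tends to $0$ in $X$, uniformly in $n$, as $K\to\infty$. So we may assume $|f_n|,|f|\le K$. Then
$$\|T_nf_n-Tf\|_1\le4K\|W_n-W\|_\square+\int D\,|f_n-f|\to0$$
by dominated convergence. Thus $h_1(T_n)T_nf_n\to h_1(T)Tf$ in $X$. Adding $h(0)f_n$ preserves tame convergence. ∎

To prove Theorem 3, we need four lemmas. Let $\operatorname{err}_d(I)$ be the error of the best uniform approximation of $h$ on a closed interval $I$ by polynomials of degree at most $d$. The first lemma is a Campanato-type argument [13] with explicit constants.

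**Lemma 3.** *Suppose that $|h|\le A$ on $[-\rho,\rho]$, and that $\operatorname{err}_d(I)\le A(|I|/\rho)^\gamma$ for all $I\subset[-\rho,\rho]$. For each integer $1\le m\le\gamma-1$, the distributional derivative $h^{(m)}$ on $(-\rho/2,\rho/2)$ is a function bounded by $H=4A\,5^d4^\gamma m!\,\rho^{-m}$.*

*Proof.* By Bernstein's inequality, a polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2+\sqrt5)^d\le5^d$ on $|z|\le2$. On an interval of radius $r$, Cauchy's estimate therefore gives $\|Q^{(m)}\|_\infty\le5^dm!\,r^{-m}\|Q\|_\infty$ whenever $\deg Q\le d$.

Fix $|x|\le\rho/2$. Let $I_i$ be the interval with center $x$ and radius $r_i=2^{-i-1}\rho$. Let $P_i$ be a best approximation on $I_i$, and put $P_{-1}=0$. Then $|P_i-P_{i-1}|\le2A\,2^{-(i-1)\gamma}$ on $I_i$ for all $i\ge0$. Summing the resulting derivative bounds gives $|P_i^{(m)}|\le H$ on $I_i$.

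For small $s>0$, choose $i$ with $r_{i+1}<ms\le r_i$. The $m$-th forward difference of step $s$ satisfies
$$|\Delta_s^mh(x)|\le Hs^m+2^m\operatorname{err}_d(I_i)\le Hs^m+O(s^\gamma),$$
uniformly in $x$. Divide by $s^m$ and let $s\to0$ in the sense of distributions. ∎

A *chain* consists of lengths $w_0,\dots,w_\ell>0$ and densities $q_0,\dots,q_{\ell-1}\in(0,1]$, where $\ell\ge1$. Its *mass* is $\sum_iq_iw_iw_{i+1}$. Its *matrix* $J$ is symmetric and tridiagonal, with indices $0,\dots,\ell$, zero diagonal, and $J_{i,i+1}=q_i\sqrt{w_iw_{i+1}}$.

**Lemma 4.** *Let $h\notin\mathcal G$ with $h(0)=0$, and let $p\in[1,\infty]\setminus\{2\}$. For all $w_0,\epsilon,M>0$, there is a chain with first length $w_0$ and mass at most $\epsilon$ such that*
$$|h(J)_{0\ell}|\,w_\ell^{1/2-1/p}>M .$$

*Proof.* Suppose that no such chain exists for some $w_0,\epsilon,M$. We may assume $\epsilon\le1$, and we show that $h\in\mathcal G$. Put
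$$\alpha=|1-2/p|\in(0,1],\qquad c=\min(w_0,1/w_0)^{1/2}.$$
Fix $k\ge1$, let $\rho=\sqrt{\epsilon/(2k+2)}$, and take a nondegenerate closed interval $I\subset[-\rho,\rho]$.

*Step 1: an extremal measure.* Let $u_1$ and $u_2$ be the odd and even parts of $h$. For $j=1,2$, let $e_j$ be the uniform distance on $\{|x|:x\in I\}$ from $u_j$ to
$$\mathcal V_j=\operatorname{span}(x^j,x^{j+2},\dots,x^{j+2k-2}).$$
By parity, $\operatorname{err}_{2k}(I)\le e_1+e_2$.

Fix $j$ with $e_j>0$, and put $\ell=2k+j$. We apply the characterization of best uniform approximation from a $k$-dimensional space, together with Carathéodory's theorem [14, Ch. 3]. It provides a signed measure $\sigma_+$ of total variation $1$ that annihilates $\mathcal V_j$ and has $\int u_j\,d\sigma_+=e_j$. This measure is supported on at most $k+1$ points at which the error is maximal. None of them is $0$, where the error vanishes.

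Let $\check\sigma_+$ be the reflection of $\sigma_+$, and set
$$\sigma'=\tfrac12\big(\sigma_++(-1)^j\check\sigma_+\big),\qquad\sigma''=\sigma'-\sigma'(\mathbb R)\,\delta_0 .$$
The total variation of $\sigma''$ lies in $[1,2]$. Normalize $\sigma''$ to a measure $\sigma$ of total variation $1$. Then $|\sigma|$ is symmetric, $\sigma$ annihilates all polynomials of degree less than $\ell$, and $\int h\,d\sigma\ge e_j/2$. Its support has at most $\ell+1$ points, since $\sigma'(\mathbb R)=0$ when $j=1$. The annihilation property forces exactly $\ell+1$ points.

*Step 2: a tridiagonal matrix.* Let $P_0,\dots,P_\ell$ be the orthonormal polynomials of $|\sigma|$, with positive leading coefficients. Let $J$ be the matrix of multiplication by $x$ in this basis of $L^2(|\sigma|)$. It is tridiagonal, its diagonal vanishes by symmetry, and $\beta_i=J_{i,i+1}\in(0,\rho]$.

The sign $d\sigma/d|\sigma|$ is a unit vector orthogonal to $P_0,\dots,P_{\ell-1}$, so it equals $\pm P_\ell$. Hence $|\phi(J)_{0\ell}|=|\int\phi\,d\sigma|$ for every function $\phi$. Apply this to $h$, and to the monic polynomial $x^j(x^2-x_0^2)^k$ with $x_0\in I$. We obtain
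$$|h(J)_{0\ell}|\ge e_j/2,\qquad\Pi:=\prod_i\beta_i\le\rho^j(2\rho|I|)^k=\rho^\ell\Big(\frac{2|I|}{\rho}\Big)^k. \tag{11}$$

*Step 3: choosing the lengths.* Each entry $\beta_i$ can be realized in two ways:

- a *full* link has $q_i=1$ and $w_iw_{i+1}=\beta_i^2$;
- a *thin* link has $q_i=\beta_i^2/\rho^2$ and $w_iw_{i+1}=\rho^4/\beta_i^2$.

Each link has mass at most $\rho^2$. So any choice of types defines a chain that starts at $w_0$, has matrix $J$, and has mass at most $\ell\rho^2\le\epsilon$. We alternate the two types, making the last link thin if $p>2$ and full if $p<2$. Solving for the lengths gives, respectively,
$$w_\ell=w_0^{(-1)^\ell}\rho^{4\lceil\ell/2\rceil}\,\Pi^{-2}\qquad\text{or}\qquad w_\ell=w_0^{(-1)^\ell}\rho^{-4\lfloor\ell/2\rfloor}\,\Pi^{2}.$$
In both cases, (11) and $c,\rho\le1$ imply
$$w_\ell^{1/2-1/p}\ge\big(c\rho^{\ell+1}/\Pi\big)^\alpha\ge c\rho\Big(\frac{\rho}{2|I|}\Big)^{\alpha k}.$$
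Our assumption and (11) now bound $e_1$ and $e_2$, and we conclude that
$$\operatorname{err}_{2k}(I)\le\frac{4M\,2^k}{c\rho}\Big(\frac{|I|}{\rho}\Big)^{\alpha k}.$$

*Step 4: derivatives.* Given $m\ge1$, take $k=\lceil(m+2)/\alpha\rceil\le4m/\alpha$. Apply Lemma 3 with $d=2k$, $\gamma=\alpha k$ and $A=C_1^k$, for a suitable $C_1$ independent of $k$. It applies to both orders $m$ and $m+1$. Thus $h$ is of class $C^m$ on $(-\rho/2,\rho/2)$, and $|h^{(m)}|\le C_2^m\,m!\,\rho^{-m}$ there. Here $\rho\ge c_3/\sqrt m$, and $C_2,c_3>0$ do not depend on $m$. Since $m^m\le e^mm!$, this is (3), a contradiction. ∎

A *step graphon on $[0,L]$* is a generalized graphon that vanishes outside $[0,L]^2$ and is constant on the cells of a finite partition of $[0,L]$ into intervals. An *extension* of it is a step graphon on some $[0,L']$, $L'>L$, that agrees with it on $[0,L]^2$.

**Lemma 5.** *Let $h\notin\mathcal G$, let $U$ be a step graphon on $[0,L]$, and let $\varrho>\|U\|_1$ and $M\ge1$.*

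(a) *For each $p\neq2$, there are an extension $U'$ with $\|U'\|_1=\varrho$ and a step signal $f$ on $[0,L']$ such that $\|f\|_p\le1/M$ and $|h(T_{U'})f|\ge M$ on $[0,L]$.*

(b) *There is an extension $U'$ with $\|U'\|_1=\varrho$ such that $|h(T_{U'})1_{[0,L']}|\ge M$ on $[0,L]$, outside a set of measure at most $1/M$.*

*Proof.* We may assume $h(0)=0$ after increasing $M$, because the inputs below are $0$ or $1$ on $[0,L]$. It also suffices to achieve $\|U'\|_1<\varrho$. A disjoint square block then supplies the missing mass without changing the output on $[0,L]$.

Put $\epsilon=(\varrho-\|U\|_1)/7$. Halve each step of $U$, and let $Z_0^+$ and $Z_0^-$ be the unions of the left and right halves. Take a chain with $w_0=L/2$ and mass at most $\epsilon$. Append intervals $Z_i^\pm$ of length $w_i$ for $1\le i\le\ell$. For each sign, give the graphon the value $q_i$ between $Z_i^\pm$ and $Z_{i+1}^\pm$. This adds mass at most $4\epsilon$. Let $\Omega$ be the resulting domain and $T$ the resulting operator.

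The functions $(1_{Z_i^+}-1_{Z_i^-})/\sqrt{2w_i}$ are orthonormal, and $T_U$ annihilates all of them. They therefore span a $T$-invariant subspace on which $T$ has matrix $J$. For $v=1_{Z_\ell^+}-1_{Z_\ell^-}$, we get
$$|h(T)v|=|h(J)_{0\ell}|\sqrt{w_\ell/w_0}\ \text{ on }[0,L],\qquad\|v\|_p=(2w_\ell)^{1/p}.$$
Part (a) follows from Lemma 4 by rescaling $v$.

For (b), use Lemma 4 with $p=\infty$ to arrange $|h(T)v|\ge K:=8M^2L$ on $[0,L]$. For $\kappa\in[0,1]$, put $v_\kappa=1_{Z_\ell^-}+\kappa v\ge0$. At each $x\le L$, the values of $\kappa$ with $|h(T)(1_\Omega+v_\kappa)(x)|<2M$ form a set of measure at most $4M/K$. By Fubini's theorem, we can fix $\kappa$ such that
$$\mu\{x\le L:|h(T)(1_\Omega+v_\kappa)(x)|<2M\}\le\frac1{2M}. \tag{12}$$

We now imitate the input $v_\kappa$ by attaching many nodes of very small degree, as in the star component of a graphex [15]. The step function $S=Tv_\kappa$ is nonnegative, and $\|S\|_1\le\epsilon$. Append an interval $Z_*$ of length $\omega\ge\|S\|_\infty$. Give the graphon the value $S(x)/\omega$ on $\Omega\times Z_*$, and extend symmetrically. This adds mass at most $2\epsilon$, so the total stays below $\varrho$.

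Let $e_*=1_{Z_*}/\sqrt\omega$. On the invariant subspace $L^2(\Omega)\oplus\mathbb Re_*$, the new operator is
$$T_\omega=T+\omega^{-1/2}(S\otimes e_*+e_*\otimes S).$$
Identifying these subspaces for different $\omega$, we have $T_\omega\to T$ in norm as $\omega\to\infty$. In particular, $h(T_\omega)1_\Omega\to h(T)1_\Omega$. In view of (12), it remains to prove
$$1_\Omega\,h(T_\omega)1_{Z_*}\to h(T)v_\kappa\quad\text{in }L^2. \tag{13}$$

The range $\mathcal R$ of $T$ is finite-dimensional and contains $S$. Choose $\delta>0$ such that all nonzero eigenvalues of $T$ have modulus at least $2\delta$. For large $\omega$, the restriction of $T_\omega$ to $\mathcal R\oplus\mathbb Re_*$ has exactly one eigenvalue $\lambda_\omega$ in $(-\delta,\delta)$. It is simple and tends to $0$. Its unit eigenvector $\varphi_\omega$ satisfies
$$(\lambda_\omega-T)(1_\Omega\varphi_\omega)=\omega^{-1/2}\langle e_*,\varphi_\omega\rangle S .$$
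Since $1_\Omega\varphi_\omega\in\mathcal R$, this gives $\|1_\Omega\varphi_\omega\|_2\le\omega^{-1/2}\|S\|_2/\delta$.

Write $h(x)=x\psi(x)+h_0(x)$, where $\psi(x)=xh(x)/\max(x^2,\delta^2)$. Then $h_0$ is continuous, and it vanishes at $0$ and on $|x|\ge\delta$. As $T_\omega1_{Z_*}=S$,
$$h(T_\omega)1_{Z_*}=\psi(T_\omega)S+h_0(\lambda_\omega)\sqrt\omega\,\langle e_*,\varphi_\omega\rangle\varphi_\omega .$$
On $\Omega$, the last term has norm $O(|h_0(\lambda_\omega)|)$, which tends to $0$. The first term tends to $\psi(T)Tv_\kappa$, and this equals $h(T)v_\kappa$ because $h_0(T)=0$. This proves (13). ∎

The last lemma is a labeled, single-window form of [5, Theorems 2 and 3].

**Lemma 6.** *Let a generalized graphon $U$ and a bounded signal $f$ be almost everywhere continuous and vanish outside $[0,t]^2$ and $[0,t]$, respectively. Sample $(G_n,f_n)$ from the window $[0,t]$ as in Section V. With probability one, $G_n\to U$, $2|E_n|/n^2\to\|U\|_1/t^2$, and $f_n\to f^{\mathfrak s}$ in $L^q$ for all $1\le q<\infty$. Moreover, for every filter $h$,*
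$$h(T_{G_n})f_n\to h(T_{U^{\mathfrak s}})f^{\mathfrak s}\quad\text{in }L^2 .$$

*Proof.* First give each node an interval of length $t/n$. By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, $\max_i|x_i-it/n|\to0$ almost surely. The step functions with values $U(x_i,x_j)1_{i\ne j}$ and $f(x_i)$ therefore converge to $U$ and $f$ almost everywhere, and hence in $L^q$.

Hoeffding's inequality, a union bound over the $4^n$ pairs of node sets, and the Borel–Cantelli lemma show that drawing the edges changes the kernel by $O(n^{-1/2})$ in cut norm, almost surely. So the adjacency kernels converge to $U$ in cut norm, and their integrals converge to $\|U\|_1$. The stretch factors thus converge, and dilation is strongly continuous on $L^q$. This proves the first three assertions. The last one follows from (1). ∎

**Proof of Theorem 3.** Choose step graphons $U_n$ on $[0,L_n]$, with $L_n\ge n$, such that $\|U_n\|_1<1$ and $\|U_n-W^{\mathfrak s}\|_1\to0$. Apply the relevant part of Lemma 5 with $\varrho=1$ and $M=2n$. The extension $U_n'$ equals its own stretch, and
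$$\|U_n'-U_n\|_1=1-\|U_n\|_1\to0 .$$
By Lemma 6, we can choose a sample $(G_n,f_n)$ from $U_n'$ and its signal so large that:

- $\|W_{G_n}^{\mathfrak s}-U_n'\|_\square\le1/n$ and $|E_n|/|V_n|^2\le1/n^2$;
- $|h(T_{G_n})f_n|\ge n$ on $[0,n]$, outside a set of measure at most $1/n$;
- in case (a), $\|f_n\|_p\le1/n$.

For $p=\infty$, the last property holds because sampling does not increase the supremum. In case (b), $f_n$ is the all-ones signal. ∎

**Proof of Corollary 2.** We have
$$(|f+f'|-2K)_+\le(|f|-K)_++(|f'|-K)_+,\qquad|\sigma(f)|\le|\sigma(0)|+\operatorname{Lip}(\sigma)|f| .$$
Hence tame convergence is preserved by sums, by adding constants, and by $\sigma$. Apply Theorem 2 layer by layer. ∎

**Proof of Theorem 4.** Let $W_m=W1_{[0,t_m]^2}$ and $f_m=f1_{[0,t_m]}$, both stretched by the factor $\|W_m\|_1^{1/2}$. Lemma 6 gives $y_m=h(T_{W_m^{\mathfrak s}})f_m^{\mathfrak s}$ almost surely. By continuity of dilations, $W_m^{\mathfrak s}\to W^{\mathfrak s}$ in $L^1$, and $f_m^{\mathfrak s}\to f^{\mathfrak s}$ boundedly and locally in $L^1$. So (a) follows from Theorem 2.

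For (b), a change of variables shows that
$$h(T_{U^{\mathfrak s}})f^{\mathfrak s}=\big(h(T_U/\sqrt{\|U\|_1})f\big)^{\mathfrak s}.$$
Let $\varrho_j=1-2^{-j}$. Start with a step graphon $U_1$ of mass $\varrho_1$ on some window $[0,t_{m_1}]$. Given $U_{j-1}$, obtain $U_j$ from Lemma 5(b), applied with $\varrho=\varrho_j$, $M=j$ and the filter $h(\cdot/\sqrt{\varrho_j})\notin\mathcal G$. Enlarge its domain by a zero region to a window $[0,t_{m_j}]$. This does not change the response to the all-ones input on $[0,t_{m_{j-1}}]$.

The increasing limit $W$ of the $U_j$ has mass $1$. It is locally a step function, and $W_{m_j}=U_j$. With $f\equiv1$, we get $|y_{m_j}|\ge j$ on $[0,t_{m_{j-1}}]$, outside a set of measure at most $\sqrt2/j$. ∎

**Proof of Theorem 5.** (a) Order the nodes so that $t_0>\dots>t_k$. We use [12, Theorem 1], with the indices reversed. It states that any $\lambda_0>-\lambda_1>\lambda_2>\dots>(-1)^k\lambda_k>0$ form the spectrum of a symmetric matrix $(J_{ij})_{0\le i,j\le k}$ with $J_{ij}>0$ for $i+j\in\{k-1,k\}$ and $J_{ij}=0$ otherwise. Take $\lambda_i=(-1)^i\sqrt{t_i}$.

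The support of $J$ is the path $k,0,k-1,1,\dots$, with a loop at its last vertex. Starting from the loop, we can solve $w_iw_j=J_{ij}^2$ on this support with all $w_i>0$. Take consecutive intervals $Z_i$ of length $w_i$. Let $U=1$ on $Z_i\times Z_j$ when $J_{ij}>0$, and $U=0$ otherwise. Its mass is $\sum_{i,j}J_{ij}^2=\sum_it_i\le1$. Add a disjoint block, if needed, to make the mass $1$.

On the values of step signals on the $Z_i$, the operator $T_U$ acts by the matrix $Q_{ij}=w_j1_{\{J_{ij}>0\}}$, which is similar to $J$. The matrix $Q^2$ is tridiagonal, with eigenvalues $t_i$ and $(Q^2)_{i-1,i}=J_{i,k-i}^2$. Replacing $g$ by its interpolating polynomial at the $t_i$ gives
$$g(Q^2)_{0k}=g[t_0,\dots,t_k]\prod_{i=1}^kJ_{i,k-i}^2=g[t_0,\dots,t_k]\,\frac{t_0\cdots t_k}{J_{0k}^2}.$$
The second equality uses $|\det J|=\prod_{i=0}^kJ_{i,k-i}$. The left side is the value of $h(T_U)1_{Z_k}$ on $Z_0$. By Lemma 6, its modulus is at most $N(h)$. Since $J_{0k}^2\le1$, part (a) follows.

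(b) Necessity follows from (a), as there are at most $1/\delta$ nodes. For sufficiency, choose $\delta\le1/2$ such that $g|_{[0,2\delta]}$ extends holomorphically to a neighborhood of $|\zeta|\le2\delta$. For a graph $G$, let $B=A_G^2/(2|E|)$. All norms below are $\ell^\infty$ operator norms, and all bounds are independent of $G$. We have $\|B\|\le1$ and $\operatorname{tr}B=1$.

At most $1/\delta$ eigenvalues of $B$ are at least $\delta$. So $(\delta,2\delta)$ contains an open interval of length $\delta^2/2$ that is free of eigenvalues. Let $\theta$ be its midpoint. The function $\log\|(\zeta-B)^{-1}\|$ is subharmonic on the annulus $\big||\zeta|-\theta\big|<\delta^2/4$. By Theorem 1 with $a=b$, it is at most $C_\delta\big(1+\log(1/|\operatorname{Im}\zeta|)\big)$ there. Averaging over discs of radius $\delta^2/8$ bounds $\|(\zeta-B)^{-1}\|$ uniformly on $|\zeta|=\theta$.

Let $P$ be the spectral projection of $B$ onto $(\theta,1]$. Cauchy's formula on this circle bounds both $\|I-P\|$ and $\|g(B)(I-P)\|$. If $t_0,\dots,t_k$ are the distinct eigenvalues above $\theta$, Newton's interpolation formula gives
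$$g(B)P=\sum_{j=0}^kg[t_0,\dots,t_j]\prod_{i<j}(B-t_i)\,P .$$
Here $k<1/\delta$, $\|B-t_i\|\le2$ and $\sum_it_i\le1$. So this term is bounded as well. ∎

**Proof of Corollary 3.** Since $\lambda\mapsto\lambda^2$ is a diffeomorphism of $(0,\infty)$, we may work with $g$. Near any $t\in(0,1/(k+1))$, Theorem 5(a) with equally spaced nodes bounds the $k$-th difference quotients of $g$. Hence $g^{(k)}$ is bounded there.

For the converse, fix $\delta>0$. We verify the condition of Theorem 5(b) by induction on $k$, for $(k+1)\delta\le1$. The case $k=0$ is clear. By compactness, $g^{(k)}$ is bounded on $[\delta,1/(k+1)+\kappa]$ for some $\kappa>0$.

Consider nodes $\delta\le t_0<\dots<t_k$ with sum at most $1$, so that $t_0\le1/(k+1)$. If $t_k-t_0\le\kappa$, all nodes lie in the above interval, and the bound on $g^{(k)}$ bounds the divided difference. Otherwise,
$$|g[t_0,\dots,t_k]|\le\kappa^{-1}\big(|g[t_1,\dots,t_k]|+|g[t_0,\dots,t_{k-1}]|\big),$$
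and the induction hypothesis applies. ∎
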